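\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}
\title{Binary ICA with OR Mixtures under Unknown XOR Noise: Three Sensors per Source Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary independent component analysis (bICA) explains $m$ binary sensor readings as OR mixtures of independent binary sources. The decomposition is known to be unique when the readings are exact. We ask whether it stays unique when each sensor independently flips its reading with its own unknown probability below $1/2$. We prove that the mixing matrix, the source probabilities and the flip probabilities are identifiable among all models in which every source reaches at least three sensors. A source may also reach only two, if both are active less than half of the time. The result holds for all parameter values in this class and allows $2^m-m-1$ sources, the maximum permitted by a dimension count. Counterexamples show that the hypotheses cannot be dropped. We also give a monotone iteration that converges geometrically to the flip probabilities. If each sensor hears boundedly many sources and the parameters keep a fixed distance from their limits, then $O(\varepsilon^{-2}\log m)$ samples give the matrix exactly and all probabilities within $\varepsilon$, in polynomial time.
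\end{abstract}

\begin{IEEEkeywords}
Independent component analysis, Boolean factor models, identifiability, binary symmetric channel, FKG inequality.
\end{IEEEkeywords}

\section{Introduction}
Independent component analysis recovers hidden sources from observed mixtures. In the binary version of Nguyen and Zheng~\cite{NZ}, called bICA, the mixing is disjunctive. There are $m$ sensors and $n$ independent binary sources $y_k$, with $P(y_k=1)=p_k\in(0,1)$. The support of column $k$ of the mixing matrix $G$ is the \emph{footprint} $S_k\subseteq[m]$ of source $k$. Footprints are nonempty and distinct, and the state of sensor $i$ is
\[
x_i=\bigvee_{k:\,i\in S_k}y_k .
\]
By \cite{NZ}, the law of $x$ determines $G$ and $p$ up to the order of the sources. The experiments in \cite{NZ} also add XOR noise, and the inverse problem there takes the noise level as an input. The uniqueness theorem, however, does not cover noise.

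Suppose then that we only see
\begin{equation}\label{eq:model}
v_i=x_i\oplus b_i,\qquad P(b_i=1)=\eta_i\in[0,\tfrac12),
\end{equation}
where the flips $b_i$ are independent of each other and of $y$. \emph{Does the law $Q$ of $v$ determine $n$, $G$, $p$ and $\eta$?} The difficulty is that noise imitates sources. A false alarm looks like a \emph{private} source, meaning one that reaches a single sensor. A missed detection looks like a source with a smaller footprint. The noise-free model can already use all $2^m-1$ degrees of freedom of $Q$, so something must be given up.

Call sensor $i$ \emph{light} if $P(x_i=1)<1/2$, and \emph{heavy} otherwise. Call a model \emph{admissible} if every footprint either has at least three sensors or consists of two light sensors.

Our first contribution is that two admissible models with the same $Q$ coincide (Theorem~\ref{thm:id}). For light sensors, the price of $m$ unknown flip probabilities is thus just the $m$ private sources. Second, we compute $\eta$ by an iteration that starts at zero and never overshoots (Theorem~\ref{thm:alg}). Under a bound on the row sums of $G$ and fixed parameter margins, a local version needs only $O(\log m)$ samples (Theorem~\ref{thm:sample}). Finally, we allow private sources in two situations, one of which is the common flip probability used in \cite{NZ}.

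\begin{table}[t]
\caption{Notation}
\centering
\begin{tabular}{c|l}
\hline\hline
$S_k,\ p_k$ & footprint and activity probability of source $k$\\
$\eta_i,\ e_i$ & flip probability of sensor $i$, and an estimate of it\\
$Q,\ Q_e$ & observed law, before and after removing noise $e$\\
$z_i$ & odds of the flip that remains in $Q_e$\\
$O_i$ & odds of $x_i=1$\\
$R_i$ & odds of $v_i=1$ under $Q_e$\\
$r_i^A$ & the same odds, given that the rest of $A$ is silent\\
$w_i^A$ & value of $r_i^A$ when $e_i$ is replaced by $\eta_i$\\
\hline\hline
\end{tabular}
\end{table}

Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:prop} proves identifiability and examines its hypotheses. Section~\ref{sec:alg} gives the algorithms, Section~\ref{sec:priv} treats private sources, and Section~\ref{sec:con} concludes.

\section{Related work}\label{sec:rel}
Noise-free OR mixtures are also known as Poisson representable processes \cite{FGS}. In \cite{KMRRSS}, Kearns \emph{et al.} learn them for uniform sources and bounded fan-in. With noise and a single source, \eqref{eq:model} is a two-class latent class model, for which three observed variables are classically enough \cite{AMR}. Theorem~\ref{thm:id} extends this rule of three, for symmetric noise, to arbitrarily overlapping sources.

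In \cite{GX}, Gu and Xu study the DINA and DINO models of cognitive diagnosis. The latter is \eqref{eq:model} with asymmetric noise, an arbitrary positive law of $y$, and known $n$. They show that it is identifiable exactly when $G$ contains an identity submatrix, the remaining submatrix has distinct columns, and each column of $G$ has at least three ones. Every source therefore needs a \emph{pure} sensor that hears nothing else, and $n<m$.

In \cite{LX}, Lin and Xu remove the need for pure sensors, also in the presence of noise, by identifying only grouped probabilities of $y$. This is the closest work to ours. It keeps $n$ known and the law of $y$ arbitrary. Under an arbitrary law, a column that is the OR of other columns can be deleted without changing the family of observed laws. That framework therefore cannot identify the largest matrices allowed here. On the other hand, \cite{GX,LX} permit more general noise and dependence, and our results do not imply theirs.

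In \cite{HS,JHS}, noisy-OR networks are learned from triplets or quartets of sensors that are coupled by only one source not yet accounted for. Their noise acts on edges. An admissible model need not contain any such triplet.

In \cite{KSC}, tree Ising models are recovered under unknown unequal flips, up to exchanges of leaves with their neighbors. In \cite{BKM}, ferromagnetic models with hidden variables are learned by conditioning sets of nodes on a common value and applying correlation inequalities. We use conditioning in the same spirit, but to determine the noise. Table~\ref{tab:cmp} compares the identifiability results.

\begin{table*}[t]
\centering
\caption{Identifiability results for disjunctive models}\label{tab:cmp}
\begin{tabular}{|c||c|c|c|c|}
\hline
Work & Unknown noise & Law of sources & Condition on $G$ & Number of sources\\
\hline\hline
\cite{NZ} & None & Independent & None & Unknown, up to $2^m-1$\\
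\cite{GX} & Per sensor, asymmetric & Arbitrary & Pure sensors, among others & Known, below $m$\\
\cite{LX} & Per sensor, asymmetric & Arbitrary & Graphical; pure sensors not needed & Known\\
\hline
Theorem~\ref{thm:id} & Per sensor, symmetric & Independent & Admissible & Unknown, up to $2^m-m-1$\\
\hline
\end{tabular}
\end{table*}

\section{Properties of noisy bICA}\label{sec:prop}
This section answers three questions.
\begin{itemize}
\item \textbf{Partial denoising:} what is seen when only part of the noise is removed?
\item \textbf{Identifiability:} can two admissible models have the same observed law?
\item \textbf{Sharpness:} which hypotheses are needed?
\end{itemize}

We first recall the known noise-free inversion. Put $\lambda_k=-\log(1-p_k)$. Then $-\log P(x_A=0)$ is the sum of $\lambda_k$ over the footprints that meet $A$. M\"obius inversion gives, for $\emptyset\ne D\subseteq B\subseteq[m]$,
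\begin{equation}\label{eq:mob}
\sum_{k:\,S_k\cap B=D}\!\!\lambda_k=\sum_{D'\subseteq D}(-1)^{|D\setminus D'|}\log P(x_{B\setminus D'}=0).
\end{equation}
With $B=[m]$ this recovers $G$ and $p$, so the task is to find $\eta$.

That task needs less than independence. Call the sources \emph{positively dependent} if their law is strictly positive and satisfies the lattice condition
\begin{equation}\label{eq:lat}
P(y\vee y')\,P(y\wedge y')\ge P(y)\,P(y').
\end{equation}
Independent sources are a special case. The FKG inequality \cite{FKG} states that under any law on $\{0,1\}^n$ satisfying \eqref{eq:lat}, strictly positive or not, two increasing functions have nonnegative covariance. Until the end of the proof of Theorem~\ref{thm:id}, we assume only positive dependence.

\para{Partial denoising}
For $e\in[0,\frac12)^m$, let $N_e$ be the invertible linear operator on laws that flips each bit $i$ with probability $e_i$. Put $Q_e=N_e^{-1}Q$. For a \emph{window} $A\subseteq[m]$ containing $i$, define
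\[
r_i^A=\frac{Q_e(v_i=1,\ v_{A\setminus i}=0)}{Q_e(v_A=0)},\quad r_i=r_i^{[m]},\quad R_i=r_i^{\{i\}}.
\]
These numbers depend only on $Q$ and $e$, and $R_i$ depends on $e$ only through $e_i$.

Let $e\le\eta$ coordinatewise. Then $Q_e$ is the law of $x$ after independent flips with odds
\[
z_i=\frac{\eta_i-e_i}{1-\eta_i-e_i}\in[\eta_i-e_i,\,1),
\]
and $z_i$ decreases to $0$ as $e_i$ rises to $\eta_i$. With the convention $0^0=1$, put $F(x)=\prod_{j\in A\setminus i}z_j^{x_j}$. Summing over $x$ gives
\begin{equation}\label{eq:rw}
r_i^A=\frac{z_i+w_i^A}{1+z_iw_i^A},\qquad w_i^A=\frac{\E[x_iF(x)]}{\E[(1-x_i)F(x)]}.
\end{equation}
Thus $w_i^A$ is the value that $r_i^A$ takes when $e_i$ is replaced by $\eta_i$. Write $O_i=w_i^{\{i\}}$ for the odds of $x_i=1$. By \eqref{eq:rw},
\begin{gather}
z_i\le r_i^A\le z_i+w_i^A,\label{eq:f1}\\
z_iR_i=1-\frac{1-z_i^2}{1+z_iO_i}<1,\label{eq:f2}
\end{gather}
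and \eqref{eq:f2} is increasing in $z_i$. Also, $R_i$ lies between $O_i$ and $1$, and $R_i<1$ exactly when $i$ is light. Lightness can therefore be read from $Q$.

\para{Identifiability}
The main result is the following.

\begin{thm}\label{thm:id}
Let two admissible models \eqref{eq:model} with positively dependent sources have the same observed law. Then they have the same $\eta$ and the same law of $x$. If the sources are independent in both, they also have the same $n$, and the same $G$ and $p$ up to the order of the sources.
\end{thm}

The proof rests on two lemmas, both for $e\le\eta$. For $s\in[0,1]^m$, let $\mu_s$ be the law of $y$ proportional to $P(y)\prod_j s_j^{x_j(y)}$.

\begin{lem}\label{lem:mono}
The law $\mu_s$ satisfies \eqref{eq:lat}, and the $\mu_s$-mean of an increasing function is nondecreasing in each $s_j$. Consequently, $r_i^A$ does not increase when $A$ is enlarged, or when some $e_j$ with $j\ne i$ is raised towards $\eta_j$.
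\end{lem}
\begin{IEEEproof}
An OR satisfies $x_j(y\vee y')+x_j(y\wedge y')\le x_j(y)+x_j(y')$. Since $s_j\le1$, each factor $s_j^{x_j}$ satisfies \eqref{eq:lat}, and hence so does $\mu_s$. Lowering $s_j$ to $s_j'$ reweights $\mu_s$ by the decreasing function $(s_j'/s_j)^{x_j}$. By FKG, this cannot raise the mean of an increasing function.

Now $w_i^A$ is the odds of $x_i=1$ under $\mu_s$, where $s_j=z_j$ on $A\setminus i$ and $s_j=1$ elsewhere. Both changes in the statement lower $s$, and $r_i^A$ is increasing in $w_i^A$.
\end{IEEEproof}

The next lemma is the key step. A noise-free sensor can be seen firing alone only if other sensors have missed its source. The lemma bounds this effect by the odds with which those sensors fire alone themselves.

\begin{lem}\label{lem:key}
Let $i\in A$, $\Gamma\subseteq A\setminus i$ and $g,\zeta\ge0$. Suppose that $z_jr_j^A\le g$ and $z_j\le\zeta$ for all $j\in\Gamma$.
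\begin{enumerate}
\item[(a)] If every footprint containing $i$ has at least two sensors in $\Gamma$, then $w_i^A\le O_i\,g$.
\item[(b)] If every footprint containing $i$ meets $\Gamma$, then $w_i^A\le O_i\min\{\sqrt g,\ \zeta+g\}$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let $K$ be the set of sources that reach $i$. If $K$ is empty, then $w_i^A=0$. Otherwise
\begin{equation}\label{eq:ratio}
\frac{w_i^A}{O_i}=\frac{\E[F(x)\mid y_K\ne0]}{\E[F(x)\mid y_K=0]}.
\end{equation}
Fix a value $a\ne0$ of $y_K$, and let $S$ be the footprint of one source that is active in $a$. Let $x^0$ be the OR mixture of the sources outside $K$. Since $F$ is decreasing,
\begin{align*}
\E[F(x)\mid y_K=a]&\le\E[F(x^0\vee 1_S)\mid y_K=a]\\
&\le\E[F(x^0\vee 1_S)\mid y_K=0].
\end{align*}
The second step is an equality for independent sources. In general, \eqref{eq:lat} shows that $P(a,u)/P(0,u)$ is increasing in the value $u$ of the other sources, and the step is FKG for $P(\cdot\mid y_K=0)$.

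Put $\xi_j=z_j^{1-x_j}$, an increasing function of $y$ with values in $\{z_j,1\}$. On the event $y_K=0$ we have $x^0=x$, and so $F(x^0\vee1_S)\le F(x)\prod_{j\in S\cap\Gamma}\xi_j$. Averaging over $a$ bounds \eqref{eq:ratio} by
\begin{equation}\label{eq:xi}
\max_{k\in K}\ \E_{\mu_s}\prod_{j\in S_k\cap\Gamma}\xi_j,
\end{equation}
where $s_i=0$, $s_j=z_j$ on $A\setminus i$, and $s_j=1$ elsewhere. By Lemma~\ref{lem:mono}, the bound remains valid when $s_i$ is raised to $z_i$. Call the resulting law $\mu$.

For $j\in A$, the odds of $x_j=1$ under $\mu$ are $z_jw_j^A$. Hence
\[
\E_\mu\,\xi_j^2=\frac{z_j^2+z_jw_j^A}{1+z_jw_j^A}=z_jr_j^A .
\]
For (a), keep two factors in \eqref{eq:xi} and apply the Cauchy--Schwarz inequality. For (b), keep one factor, and use either Cauchy--Schwarz or $\xi_j\le z_j+\xi_j^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:id}]
Suppose that the flip vectors $\eta$ and $\eta'$ differ, and take $e_j=\min(\eta_j,\eta_j')$. The numbers $r_j$ and $R_j$ are the same in both models. The remaining odds $z$ and $z'$ satisfy $\min(z_j,z_j')=0$ for every $j$. Put
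\[
g=\max_j\ \max(z_j,z_j')\,r_j .
\]
By \eqref{eq:f1}, $g>0$. Let $i$ attain the maximum, and assume by symmetry that $z_i=0<z_i'$.

In the unprimed model, $r_i=w_i^{[m]}$ and $R_i=O_i$. Apply Lemma~\ref{lem:key} to that model, with $A=[m]$ and $\Gamma=[m]\setminus i$. If $i$ is heavy, part (a) and the primed version of \eqref{eq:f2} give
\[
g=z_i'r_i\le z_i'R_i\,g<g .
\]
If $i$ is light, part (b) and the primed version of \eqref{eq:f1} give
\[
g=z_i'r_i\le r_i^2\le O_i^2\,g<g .
\]
Both are impossible, so $\eta=\eta'$. The law of $x$ is then $Q_\eta$, and \eqref{eq:mob} gives the last claim.
\end{IEEEproof}

\para{Sharpness}
If all $p_k$ are small, the matrix with all $2^m-m-1$ footprints of size at least two is admissible. Together with $\eta$, it has $2^m-1$ free parameters. No continuous map from an open set of higher dimension into the laws on $\{0,1\}^m$ is injective, so this number of sources is optimal. The following examples address the hypotheses one by one.

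\emph{1) A private source.} Let $m\ge4$. Take one source with footprint $[m]$ and $p=1/2$, and let $\eta=(1/3,0,\dots,0)$. The patterns $00\cdots0$, $10\cdots0$, $01\cdots1$, $11\cdots1$ then have probabilities $1/3$, $1/6$, $1/6$, $1/3$. The same law arises without noise from the footprints $\{1\}$, $[m]\setminus1$, $[m]$ with probabilities $1/3$, $1/3$, $1/4$. So \emph{both} models in Theorem~\ref{thm:id} must be admissible.

\emph{2) Asymmetric noise.} In the last model, read the private source as a false alarm. Then all footprints in both models have at least three sensors, and the matrices differ.

\emph{3) The threshold $1/2$.} For one source with $p=1/2$ and two sensors, $Q$ depends only on $(1-2\eta_1)(1-2\eta_2)$.

\emph{4) A pair with only one light sensor.} Let $m=3$, with all four footprints of size at least two. Let $W_{ij}$ be the odds of the source with footprint $\{i,j\}$, and let $W_{ii}=0$. Write $\pi$ for the law of $x$ and $\Phi_i$ for the operator that flips bit $i$. The map $(p,\eta)\mapsto Q$ has differential
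\[
dQ=N_\eta\Big(d\pi+\sum_i\frac{d\eta_i}{1-2\eta_i}(\Phi_i-I)\pi\Big).
\]
Here $d\pi$ vanishes at the three unit vectors, and it determines $dp$ by \eqref{eq:mob}. At the $j$th unit vector, $(\Phi_i-I)\pi$ equals $\pi(0)(I+W)_{ij}$. The Jacobian determinant is therefore $\det(I+W)$ times a continuous nonvanishing factor.

Take $W_{12}=W_{13}=t\in[0.73,0.75]$, $W_{23}=0.1$, and odds $0.01$ for the fourth source. Sensors 2 and 3 are light, because $1.75\cdot1.1\cdot1.01<2$. But $\det(I+W)=0.9(1.1-2t^2)$ changes sign. The Jacobian determinant of an injective smooth map on a connected open set cannot take both signs. So identifiability fails in every neighborhood of this segment.

\emph{5) Arbitrary dependence.} Let $m=6$. Give weight $c_{ab}$ to each $x$ with $a$ ones among the first three sensors and $b$ among the last three, where
\[
(c_{00},c_{30},c_{21},c_{22},c_{03},c_{33})=(2,5,3,4,4,10)
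\]
and all other weights are zero. After normalization, this is an OR mixture of mutually exclusive sources with footprints of size at least three. Flip each of the first three sensors with probability $1/3$. A pattern of type $(a,b)$ now has probability proportional to entry $(a,b)$, for $0\le a,b\le3$, of
\[
\begin{pmatrix}21&18&24&42\\18&27&36&36\\24&36&48&48\\42&36&48&84\end{pmatrix}.
\]
The matrix is symmetric, so the noise could equally be on the last three sensors. Theorem~\ref{thm:id} is thus not a consequence of the support of $x$ alone.

\section{Inference of the noise and the sources}\label{sec:alg}
From now on the sources are independent. We turn the proof above into an algorithm, first for exact $Q$ and then for samples.

\para{A motivating example}
Let one source with $p=1/2$ reach three sensors, and let $\eta=(1/3,1/3,0)$. Without noise no sensor would fire alone. At $e=0$ we find $r=(1/2,1/2,1/4)$. Blaming each sensor for all of its lone firings would give $e_3=1/5$, although sensor 3 is perfect. Suppose instead that we denoise only until each $r_i$ is at most $1/4$. This gives $e=(2/9,2/9,0)$, after which $r=(1/4,1/4,1/16)$. The apparent noise at sensor 3 has fallen by itself. This suggests lowering a common level gradually, and correcting only the sensors above it.

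\para{The basic algorithm}
Choose $\kappa\in(0,1)$ such that
\begin{equation}\label{eq:kappa}
O_i^2\le\kappa\ \ (i\text{ light}),\qquad z_iR_i\le\kappa\ \ (i\text{ heavy})
\end{equation}
at $e=0$, and hence at every $e\le\eta$. Such a $\kappa$ can be computed from $Q$. For light $i$, use $O_i\le R_i<1$. A heavy $i$ shares a source with some $j$, so the odds $R_{i|j}$ of $v_i=1$ given $v_j=1$ exceed $R_i$. Since $Q(v_i=1\mid v_j=1)\le1-\eta_i$, we get $z_iR_i\le R_i/R_{i|j}<1$.

\begin{algorithm}[h]
\caption{Monotone denoising}\label{alg}
\KwIn{the law $Q$ and a number $\kappa$ satisfying \eqref{eq:kappa}}
$e^0\leftarrow0$\;
\For{$t=1,2,\dots$}{
\For{each sensor $i$, holding $e_j=e_j^{t-1}$ for $j\ne i$}{
let $e_i^t$ be the least $e_i\ge e_i^{t-1}$ that passes the test $r_i\le\kappa^{t/2}$ ($i$ light) or $r_i\le\kappa^{t-1}R_i$ ($i$ heavy)\;
}}
\end{algorithm}

Both $r_i$ and $R_i$ are fractional linear in $e_i$, so an update solves at most a quadratic equation. A round costs $O(m2^m)$ operations, like the noise-free algorithm of \cite{NZ}.

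\begin{thm}\label{thm:alg}
For the exact law of an admissible model, Algorithm~\ref{alg} satisfies $0\le\eta_i-e_i^t\le\kappa^{t/2}$ for all $i$ and $t$.
\end{thm}
\begin{IEEEproof}
We show by induction that $e^t\le\eta$ and that $z_jr_j\le\kappa^t$ at $e^t$ for all $j$. This suffices, since $(\eta_j-e_j^t)^2\le z_j^2\le z_jr_j$. At $t=0$, Lemma~\ref{lem:mono} and \eqref{eq:f2} give $z_jr_j\le z_jR_j<1$.

Apply Lemma~\ref{lem:key} at $e^{t-1}$ with $g=\kappa^{t-1}$. It gives $w_i^{[m]}\le\kappa^{t/2}$ for light $i$, and $w_i^{[m]}\le\kappa^{t-1}O_i$ for heavy $i$. These inequalities say that $e_i=\eta_i$ passes the test. By continuity a least passing value exists, and it is at most $\eta_i$.

By Lemma~\ref{lem:mono}, the test for $i$ still holds after the other sensors are updated. So at $e^t$ we have $z_ir_i\le r_i^2\le\kappa^t$ for light $i$, and $z_ir_i\le\kappa^{t-1}z_iR_i\le\kappa^t$ for heavy $i$.
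\end{IEEEproof}

\para{Reducing the number of samples}
Algorithm~\ref{alg} conditions on $m-1$ silent sensors, which may be an exponentially rare event. If each sensor hears few sources, windows of bounded size are enough. The footprints may still be arbitrarily large.

\begin{thm}\label{thm:sample}
For $d\ge1$ and $\gamma\in(0,\frac12)$ there is $C=C(d,\gamma)$ with the following property. Consider an admissible model with independent sources in which
\begin{itemize}
\item each sensor lies in at most $d$ footprints;
\item $\gamma\le p_k\le1-\gamma$ and $\eta_i\le\frac12-\gamma$ for all $k$ and $i$;
\item $P(x_i=1)\le\frac12-\gamma$ if $i$ lies in a footprint of size two.
\end{itemize}
Let $\varepsilon,\delta\in(0,\frac12)$. Given $d$, $\gamma$, $\varepsilon$ and $T\ge C\varepsilon^{-2}\log(m/\delta)$ independent samples, an algorithm returns, with probability at least $1-\delta$, the footprints exactly and every $p_k$ and $\eta_i$ within $\varepsilon$. It uses at most $Cm^CT$ operations on real numbers.
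\end{thm}
\begin{IEEEproof}
Put
\[
M=\gamma^{-d},\qquad \kappa=1-\gamma^{d+1},\qquad \zeta_0=\frac{1-\kappa}{6M^3}.
\]
Fix $t_0\ge2$ with $\kappa^{t_0}\le\zeta_0^2/2$, and let $L=(2d+1)^{t_0}$. Let $\tau=c\varepsilon$ for a small $c=c(d,\gamma)$, so that in particular $\tau\le(1-\kappa)\zeta_0^2/16$. Implied constants depend only on $d$ and $\gamma$. For $e\le\eta$ we have $O_i\le M$ and $r_i^A\le R_i\le M$.

\emph{Estimation.} Let $|A|\le L$ and $e\le\eta$. On the marginal of $A$, the operator $N_e^{-1}$ has $\ell_1$ norm at most $(2\gamma)^{-L}$, and $Q_e(v_A=0)\ge(2M)^{-L}$. Apply Hoeffding's inequality to the at most $(2m+1)^L$ patterns on such windows. With probability at least $1-\delta$, all their frequencies are accurate to a sufficiently small multiple of $\tau$. The empirical odds then satisfy $|\hat r_i^A-r_i^A|\le\tau$, simultaneously for all such $A$ and $e$. We work on this event.

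Use the light test for $i$ if the frequency of $v_i=1$ is at most $\frac12-\gamma^2$, and the heavy test otherwise. This frequency is accurate to $\gamma^2/2$. A sensor in a footprint of size two has $Q(v_i=1)\le\frac12-2\gamma^2$, so it gets the light test. Every sensor with the light test has $O_i\le1-\gamma^2\le\kappa$. Every sensor has $z_iR_i\le1-(1-z_i)P(x_i=0)\le\kappa$, by \eqref{eq:f2} and $1-z_i\ge2\gamma$.

For the analysis, form a set $\Gamma_i$ by taking two other sensors from each footprint containing $i$, or one if the footprint is a pair. Then $|\Gamma_i|\le2d$.

\emph{First phase.} Let $\ell_0=1$ and $\ell_t=\kappa\ell_{t-1}+8\tau\le1$. Run $t_0$ rounds of Algorithm~\ref{alg} with the following tests. Sensor $i$ passes in round $t$ if some window $A\ni i$ of size at most $(2d+1)^t$ has
\begin{align*}
\hat r_i^A&\le\sqrt{\kappa\ell_{t-1}}+\tau&&\text{(light test)},\\
\hat r_i^A&\le\ell_{t-1}\hat R_i+2\tau&&\text{(heavy test)}.
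\end{align*}
We claim that after round $t$ we have $e\le\eta$, and each $j$ has a window $A_j\ni j$ of size at most $(2d+1)^t$ with $z_jr_j^{A_j}\le\ell_t$. For $t=0$, take $A_j=\{j\}$.

Given the claim for $t-1$, consider $A=\{i\}\cup\bigcup_{j\in\Gamma_i}A_j$, which has the allowed size. By Lemma~\ref{lem:mono}, $z_jr_j^A\le\ell_{t-1}$ for $j\in\Gamma_i$. By Lemma~\ref{lem:key}, the value $e_i=\eta_i$ passes, so the update does not overshoot. The window that actually passes satisfies
\[
r_i^A\le\sqrt{\kappa\ell_{t-1}}+2\tau\quad\text{or}\quad r_i^A\le\ell_{t-1}R_i+4\tau,
\]
respectively, and this survives the other updates. As in Theorem~\ref{thm:alg}, either bound gives $z_ir_i^A\le\ell_t$. This proves the claim. After the phase,
\[
z_j^2\le\ell_{t_0}\le\kappa^{t_0}+8\tau/(1-\kappa)\le\zeta_0^2\quad\text{for all }j.
\]

\emph{Second phase.} The windows can now stop growing. Suppose that all $z_j\le\zeta\le\zeta_0$, and take
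\[
A=\{i\}\cup\Gamma_i\cup\bigcup_{j\in\Gamma_i}\Gamma_j,\qquad|A|\le L .
\]
For $j\in\Gamma_i$, Lemma~\ref{lem:key}(b) with $g=M\zeta$ gives $w_j^A\le2M^2\zeta$. By \eqref{eq:f1}, $z_jr_j^A\le3M^2\zeta^2$. Now apply Lemma~\ref{lem:key} to $i$, using (b) if $i$ had the light test and (a) otherwise. In both cases
\[
w_i^A\le\kappa\zeta+3M^3\zeta^2\le\kappa'\zeta,\qquad\kappa'=(1+\kappa)/2 .
\]
Run a round whose test is $\hat r_i^A\le\kappa'\zeta+\tau$ for some $A\ni i$ with $|A|\le L$. It does not overshoot. By \eqref{eq:f1}, it replaces the bound $\zeta$ by $\kappa'\zeta+2\tau\le\zeta_0$. Starting from $\zeta_0$, after $O(\log(1/\tau))$ rounds we have $0\le\eta_i-e_i\le5\tau/(1-\kappa)$ for all $i$.

\emph{Recovering the sources.} The denoised frequencies now give every marginal of $x$ on at most $2d$ sensors within $O(\tau)$. Hence \eqref{eq:mob} is known within $O(\tau)$ whenever $|B|\le2d$. We finish by the coordinatewise extension familiar from population recovery \cite{DRWY}.

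Fix $i$, and grow a set $U$ from $\{i\}$ to $[m]$, one sensor at a time. Maintain the list of the at most $d$ traces $S_k\cap U$ with $i\in S_k$. The first candidate is $\{i\}$, and each new sensor gives at most $2d$ candidates. Some $B\subseteq U$ with $i\in B$ and $|B|\le2d$ distinguishes all of them, and it can be found greedily. For a candidate $D$, formula \eqref{eq:mob} at $D\cap B$ is the sum of $\lambda_k$ over the sources with trace $D$. This sum is zero or at least $\gamma$. For small $c$, thresholding at $\gamma/2$ therefore keeps exactly the true traces. At $U=[m]$ we obtain the footprints containing $i$, with each $p_k$ within $O(\tau)\le\varepsilon$.

Enumerating the windows gives the stated running time.
\end{IEEEproof}

\section{Private sources}\label{sec:priv}
The first example in Section~\ref{sec:prop} shows that private sources cannot be allowed freely. We give two situations in which they can.

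Two sensors share a source exactly when they are correlated \cite{NZ}, and the flips multiply their covariance by $(1-2\eta_i)(1-2\eta_j)>0$. The \emph{correlation graph}, which joins such pairs, is therefore determined by $Q$.

\para{Hubs}
Call $i$ a \emph{hub} if it has two neighbors $j$ and $l$ that are not adjacent. Its noise is given by a variant of the classical three-variable moment identities.

\begin{lem}\label{lem:hub}
Let $C_{ij}$, $C_{il}$ and $C_{ijl}$ be the central moments of $v$ for such a triple. For any $G$ and independent sources,
\[
\eta_i=Q(v_i=0)+C_{ij}C_{il}/C_{ijl}.
\]
\end{lem}
\begin{IEEEproof}
Write $Z_A=P(x_A=0)$ and $c_{ij}=Z_{ij}-Z_iZ_j>0$. Since $j$ and $l$ share no source, $Z_{jl}=Z_jZ_l$ and $Z_{ijl}=Z_{ij}Z_{il}/Z_i$. Expanding, the third central moment of $(x_i,x_j,x_l)$ is $-c_{ij}c_{il}/Z_i$. The flips multiply each central moment by one factor $1-2\eta$ per sensor. Thus $C_{ij}C_{il}/C_{ijl}=-(1-2\eta_i)Z_i$, while $Q(v_i=0)=\eta_i+(1-2\eta_i)Z_i$.
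\end{IEEEproof}

\begin{cor}
For independent sources, Theorem~\ref{thm:id} remains true if admissibility is required only of the footprints that contain no hub.
\end{cor}
\begin{IEEEproof}
The two models have the same hubs, and by Lemma~\ref{lem:hub} the same noise on them. Remove that noise and condition on all hubs being silent. This deletes the sources that reach a hub, and changes neither the other sources nor the other flips. Light sensors stay light. Theorem~\ref{thm:id} now identifies the remaining flips, and \eqref{eq:mob} identifies $G$ and $p$.
\end{IEEEproof}

\para{A common flip probability}
In the simulations of \cite{NZ}, all sensors have the same flip probability. A much weaker condition is then enough. Call $G$ \emph{crowded} if its footprints include every singleton, and also every pair of sensors that lie in one component of the correlation graph.

\begin{thm}\label{thm:common}
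Among models with independent sources, one unknown flip probability common to all sensors, and a matrix that is not crowded, $Q$ determines $\eta$, and determines $G$ and $p$ up to the order of the sources.
\end{thm}
\begin{IEEEproof}
Suppose that two such models have the same $Q$ and flip probabilities $\eta<\eta'$. We show that the first matrix is crowded. Take all $e_i=\eta$. The first model then has no noise left, so
\begin{equation}\label{eq:pair}
\log(1+r_i^A)=\sum_{k:\,S_k\cap A=\{i\}}\lambda_k .
\end{equation}
In the second model, all remaining odds equal some $z\in(0,1)$. Since $r_i\ge z>0$, \eqref{eq:pair} shows that $\{i\}$ is a footprint of the first model. It also shows that $\{i,j\}$ is one whenever $r_i^{[m]\setminus j}>r_i$.

Now work in the second model. Let $\mu=\mu_s$, with $s_i=s_j=1$ and all other entries equal to $z$. By \eqref{eq:rw} and $z^{x_j}=1-(1-z)x_j$, the last inequality is equivalent to $\Cov_\mu(x_i,x_j)>0$. We prove this for $i$ and $j$ in one component.

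For increasing $f$ and $h$, conditioning on $y_k$ and applying FKG gives
\begin{equation}\label{eq:chain}
\Cov_\mu(f,h)\ge\frac{\Cov_\mu(f,y_k)\,\Cov_\mu(y_k,h)}{\mathrm{Var}_\mu(y_k)} .
\end{equation}
Take a shortest path from $i$ to $j$, and sources $k_1,\dots,k_q$ that realize its edges. Since $y_{k_1}=1$ forces $x_i=1$, we have $\Cov_\mu(x_i,y_{k_1})>0$. Likewise $\Cov_\mu(y_{k_q},x_j)>0$.

Two consecutive sources share a sensor of weight $z$. Their covariance given all other sources is nonnegative. It is positive when those sources are inactive, because the odds ratio is then at least $1/z$. Their conditional means are increasing functions of the other sources by \eqref{eq:lat}, and so have nonnegative covariance. Consecutive sources therefore have positive covariance. Repeated use of \eqref{eq:chain} gives $\Cov_\mu(x_i,x_j)>0$.

This contradiction shows that $\eta=\eta'$, and \eqref{eq:mob} completes the proof.
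\end{IEEEproof}

If the correlation graph is connected, every matrix with fewer than $m(m+1)/2$ columns belongs to the class in Theorem~\ref{thm:common}.

\section{Conclusion}\label{sec:con}
Among OR mixtures of independent sources that each reach three sensors, the observations determine both the sources and the XOR noise of every sensor. Pairs of light sensors can be added, which brings the model to the full dimension of the observed law. One inequality, Lemma~\ref{lem:key}, gives uniqueness, a globally convergent iteration and, under bounded row sums and fixed margins, a logarithmic sample bound.

Three questions remain open here. The constant $C(d,\gamma)$ from our proof is very large, and its true size is unknown. Our conditions for private sources are sufficient but are not a classification. For asymmetric noise no bound on footprint size can suffice, as the second example shows, and it is natural to ask whether a minimum Hamming distance between the columns of $G$ does.

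\end{document}
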